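# How Many Trees Does a Pipelined Broadcast Need on a Heterogeneous One-Port Platform?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Beaumont, Legrand, Marchal, and Robert reach the optimal steady-state broadcast throughput of a heterogeneous one-port platform with polynomially many weighted trees. We determine how far this number can be reduced, in the worst case over directed platforms with arbitrary positive link costs. On acyclic platforms, the fraction of the optimum guaranteed by $k$ trees is exactly $k/(k+1)^{1+1/k}$. If every strongly connected component has at most $\sigma$ nodes, then $(1+o(1))(\sigma/\varepsilon)\ln(1/\varepsilon)$ trees are necessary and sufficient for a fraction $1-\varepsilon$, as $\varepsilon\to0$. If the platform also has at most $p$ nodes, the number is $\Theta(\min\{p,(\sigma/\varepsilon)\ln(1/\varepsilon)\})$ for $\varepsilon\le 1/16$. For the optimum itself on $p$ nodes, the worst-case number of trees is exactly $2p-3$.

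**Index Terms**—Scheduling, broadcast, steady state, heterogeneous platforms, tree packing, lower bounds.

## 1 Introduction

When a source has a long series of messages to broadcast, it can gain by routing different messages along different spanning trees. Beaumont, Legrand, Marchal, and Robert [1] established this for heterogeneous one-port platforms. They compared three kinds of solutions:

**A single tree:** Every message follows the same route.

**A single DAG:** Routes may vary, but their union is acyclic.

**The whole graph:** Routes are unrestricted.

On their five-node example, the respective throughputs are $2/3$, $4/5$, and $1$. They then proved that $|V|^3+|E|$ weighted trees always achieve the optimum.

Each tree adds a forwarding rule and a separate stream of messages at every node, so one would like to use few of them. We ask how much throughput survives when only $k$ trees are allowed, with freely chosen weights. The answer depends on the size $\sigma$ of the largest strongly connected component. All the following statements concern the worst case over positive link costs.

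- A single DAG guarantees exactly a fraction $1/\sigma$ of the optimum, and a single tree exactly $1/(1+\sqrt\sigma)^2$.
- On acyclic platforms, $k$ trees guarantee exactly $k/(k+1)^{1+1/k}$. This is about $0.385$ for two trees, $0.715$ for ten, and $0.945$ for a hundred.
- As $\varepsilon\to0$, guaranteeing a fraction $1-\varepsilon$ takes $(1+o(1))(\sigma/\varepsilon)\ln(1/\varepsilon)$ trees. We also find the right order of magnitude when the number of nodes is bounded.
- Reaching the optimum on every $p$-node platform takes exactly $2p-3$ trees.

The case of one tree on an acyclic platform, with value $1/4$, restates a known theorem on preemptive scheduling [3], [4]. With several trees there is a further obstacle: all nodes must share one list of weights. Slow links can only serve light trees, and different parts of a platform can demand weights on different scales. This produces the logarithmic factor.

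Section 2 fixes the model. Section 3 compares DAGs with general graphs. Sections 4 and 5 treat $k$ trees on acyclic and on general platforms. Section 6 counts the trees needed to approach the optimum, and Section 7 those needed to reach it. Earlier work is discussed in Section 8, and Section 9 concludes.

## 2 Framework

A platform is a directed graph $G=(V,E,c)$ with $p\ge2$ nodes, all reachable from a source $P_s$. Edges entering the source are useless and are deleted. Sending one message along $(P_i,P_j)$ takes a positive rational time $c_{i,j}$. It occupies the *out-port* of $P_i$ and the *in-port* of $P_j$, and each port handles one transfer at a time.

A *broadcast tree* is a spanning tree directed away from $P_s$. A *family* $X$ is a finite list of broadcast trees with nonnegative weights, of total weight $|X|$. The *rate* $n_{i,j}$ of an edge is the total weight of the trees containing it. The *loads* of the ports are
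$$\mathrm{out}_X(i)=\sum_j n_{i,j}c_{i,j},\qquad \mathrm{in}_X(j)=\sum_i n_{i,j}c_{i,j}.$$
A *unit* family has weight 1, and can be viewed as a random tree. Its *period* is its largest load.

Let $T^*$ be the least period of a unit family. By [1, Section 5], the optimal throughput is $\mathrm{TP}=1/T^*$, and any unit family with rational weights and period $T$ can be scheduled with throughput $1/T$. Let $T_k$ be the least period of a unit family with at most $k$ trees. The best throughput with $k$ trees is then $\mathrm{TP}_k=1/T_k$.

A *component* is a strongly connected component of $G$. A *$\sigma$-platform* has no component with more than $\sigma$ nodes, so the 1-platforms are the DAGs. We study two quantities.

**Guaranteed fraction:** $R(\sigma,k)$ is the infimum of $\mathrm{TP}_k/\mathrm{TP}$ over all $\sigma$-platforms.

**Number of trees:** $K(\sigma,\varepsilon)$ is the least $k$ such that $\mathrm{TP}_k\ge(1-\varepsilon)\mathrm{TP}$ on all $\sigma$-platforms. We write $K(p,\sigma,\varepsilon)$ when only platforms with at most $p$ nodes are considered.

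Two observations will be used throughout.

**Local trees:** A *local tree* of a component $C\ne\{P_s\}$ is a choice of one incoming edge for each node of $C$ that creates no cycle. These edges may start outside $C$. Every cycle lies within a component, so the broadcast trees are exactly the unions of one local tree per component.

**Free edges:** Our examples use nonnegative real costs, including *free* edges of cost 0. Changing every cost by at most $\delta$ changes the period of every unit family by at most $p\delta$. Hence a strict inequality such as $T_k>\alpha T^*$ survives when the costs are replaced by sufficiently close positive rationals.

## 3 Comparing DAGs with General Graphs

### 3.1 A Small Example

A *cluster* is a directed cycle of $\sigma$ nodes with free edges, or a single node if $\sigma=1$. A tree that enters a cluster anywhere can cover it at no further cost.

Let the source feed $\sigma$ senders through free edges. Join each sender to a different node of one cluster, by an edge of cost $\sigma$. Entering the cluster through a uniformly random sender gives $T^*\le1$. In an acyclic subgraph, however, some cluster node has no incoming edge from the cluster. It must receive everything from its sender, so the period is at least $\sigma$.

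### 3.2 Broadcast DAGs

This example is the worst possible.

**Theorem 1.** *Every $\sigma$-platform has a spanning acyclic subgraph with throughput at least $\mathrm{TP}/\sigma$. The constant $1/\sigma$ cannot be increased.*

**Proof.** Take an optimal unit family. We list the nodes, starting with $P_s$ and handling the components in topological order.

Let $S$ be the set of unlisted nodes of the current component. Every tree has an edge entering $S$, and its tail is already listed. So some node of $S$ receives total rate at least $1/|S|\ge1/\sigma$ from listed nodes. List this node next.

Keep only the edges that go forward in the list, and rescale the rates entering each node so that they sum to 1. Every load grows by a factor of at most $\sigma$. Choosing parents independently according to the new rates defines a random broadcast tree. Section 3.1 shows tightness. □

## 4 Using $k$ Trees on a DAG

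**Theorem 2.** *For every $k\ge1$,*
$$R(1,k)=\frac{k}{(k+1)^{1+1/k}}.$$

We need a rounding lemma. Its proof is a standard argument (compare [5], [6], [7], [8]), included for completeness.

**Lemma 1.** *Let a finite set of options be partitioned into groups, and let $y$ give a probability distribution on each group. Let finitely many rows $r$ have coefficients $a_{r,o}\ge0$ and tolerances $d_r>0$, with*
$$\sum_r a_{r,o}/d_r\le1\quad\text{for every option }o.\tag{1}$$
*Then one option can be chosen in each group so that, for every $r$,*
$$\sum_{o\text{ chosen}}a_{r,o}\le\sum_o a_{r,o}y_o+d_r.$$

**Proof.** Start with $z=y$ and all rows active. Let $F=\{o:0<z_o<1\}$, and let $g$ be the number of groups meeting $F$. While $F\neq\emptyset$, we have $\sum_{o\in F}(1-z_o)=|F|-g\ge1$, and we take one of two steps.

If fewer than $|F|-g$ rows are active, some nonzero vector supported on $F$ preserves all group sums and all active rows. Move $z$ along it until a coordinate in $F$ reaches 0 or 1.

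Otherwise, (1) gives
$$\sum_{r\text{ active}}\frac1{d_r}\sum_{o\in F}a_{r,o}(1-z_o)\le|F|-g.$$
So some active row has $\sum_{o\in F}a_{r,o}(1-z_o)\le d_r$. Deactivate it. Its value has not changed so far, and can increase later by at most $d_r$.

Each step shrinks $F$ or the set of active rows, so the process ends with $z$ integral. □

**Proof of Theorem 2.** We prove the guarantee here. The matching platforms are built in Section 5.2.

Scale the costs so that $T^*=1$, and take an optimal unit family. For each $P_j\ne P_s$, lay out its incoming edges on $(0,1]$ as consecutive intervals of lengths $n_{i,j}$, in order of nonincreasing cost. Let $h_j(u)$ be the cost at position $u$. Then $h_j$ is nonincreasing with integral at most 1, so $u\,h_j(u)\le1$.

Fix $q>1$ and put $u_l=q^{l-k}$ for every integer $l$. For $1\le l\le k$, tree $l$ will have weight
$$\lambda_l=u_l-u_{l-1}=(q-1)u_{l-1}.$$
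Form one group for each pair $(j,l)$. Its distribution is that of the edge into $P_j$ found at a uniform point of $(u_{l-1},u_l]$. The rows are the out-ports, each with tolerance $q-1$. An edge $(P_i,P_j)$ in this group has a single nonzero coefficient, $\lambda_lc_{i,j}\le q-1$, in the row of $P_i$.

Lemma 1 selects a parent for each node and each $l$. Since $G$ is acyclic, this defines $k$ broadcast trees. Each row initially has value at most 1, so the out-loads are at most $q$. The in-load of $P_j$ is at most
$$\sum_{l=1}^k\lambda_lh_j(u_{l-1})=q\sum_{l=1}^k(u_{l-1}-u_{l-2})h_j(u_{l-1})\le q\int_0^1h_j\le q.$$
The total weight is $1-q^{-k}$, hence $\mathrm{TP}_k\ge(1-q^{-k})/q$. Take $q=(k+1)^{1/k}$. □

## 5 Using $k$ Trees on a General Platform

Define
$$\varphi(\sigma,k)=\max_{q>1}\frac{1-q^{-k}}{1+\sigma(q-1)}.$$
For $\sigma=1$ the maximum is at $q^k=k+1$, and for $k=1$ it is at $q=1+1/\sqrt\sigma$. Thus
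$$\varphi(1,k)=\frac{k}{(k+1)^{1+1/k}},\qquad\varphi(\sigma,1)=\frac1{(1+\sqrt\sigma)^2}.$$

**Theorem 3.** *For all $\sigma,k\ge1$,*
$$\varphi(2\sigma,k)\le R(\sigma,k)\le\varphi(\sigma,k).$$
*The right-hand inequality is an equality if $\sigma=1$ or $k=1$.*

### 5.1 Sketch of Proof

1. We fix the $k$ weights and build platforms recursively. A heavily loaded sender cannot serve a heavy tree over a slow link. The heavy trees must therefore use another sender, which becomes the heavily loaded sender of the next level.
2. This process can stall only if the weights obey a geometric growth condition, which yields $\varphi$. Compactness then gives one platform that is bad for all weights.
3. For the guarantee, we extend the rounding of Section 4 from edges to local trees.

### 5.2 Lower Bound on the Period

**Lemma 2.** *Let $0<T<1/\varphi(\sigma,k)$, and let $\lambda_1,\dots,\lambda_k\ge0$ have sum 1. There is a $\sigma$-platform, with nonnegative costs and $T^*\le1$, on which every family with weights $\lambda$ has period greater than $T$.*

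**Proof.** Order the weights so that $\lambda_1\le\dots\le\lambda_k$. Put $\Lambda_l=\lambda_l+\dots+\lambda_k$ and $\Lambda_{k+1}=0$. Call a family *good* if it has weights $\lambda$ and period at most $T$. Suppose, for a contradiction, that every $\sigma$-platform with $T^*\le1$ has a good family.

Call a number $b$ *forcible* if some $\sigma$-platform has a node, its *handle*, with two properties:

- (a) Some unit family has period at most 1 and gives the handle an out-load strictly below 1.
- (b) Every good family gives the handle an out-load of at least $b$.

Let $\rho$ be the supremum of the forcible numbers. A single edge of cost $b<1$ shows that $\rho\ge1$. Our supposition gives $\rho\le T$. Put $\tau=T-\rho$.

Fix $l$ with $\lambda_l>0$, and choose any numbers $c,f,B$ with
$$c>\tau/\lambda_l,\qquad0<f<\min\{1,\sigma/c\},\qquad0<B<1/(1-f).\tag{2}$$
We show that $B\Lambda_l$ is forcible.

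**The platform:** Choose a forcible $b$ with $\lambda_lc>T-b$. Let $H$ be a platform witnessing this, and let $1-\eta<1$ be the out-load of its handle in (a). Choose positive integers $m,N$ with
$$fc/m\le\eta,\qquad fc/\sigma+B/N\le1.$$
Take $N$ clusters, and $m$ separate copies of $H$ for each cluster. Join the handle of each copy to every node of its cluster by a *slow* edge of cost $c$. Add a new handle, with an edge of cost $B/N$ to one node of each cluster. Finally, add a new source, with free edges to the new handle and to the source of every copy. The result is a $\sigma$-platform.

**Property (a):** In each copy of $H$, use the family given by (a). Enter each cluster from the new handle with probability $1-f$, and through each of its $m\sigma$ slow edges with probability $f/(m\sigma)$.

An old handle gains load $fc/m\le\eta$. A cluster node has in-load at most $fc/\sigma+B/N\le1$. The new handle has out-load $B(1-f)<1$.

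**Property (b):** Each copy of $H$ can be entered only at its source. So a good family restricts to a good family on every copy, and every old handle spends at least $b$ inside its copy.

Since $\lambda_lc>T-b$, none of the trees $l,\dots,k$ contains a slow edge. Each of them therefore contains all $N$ edges leaving the new handle, whose out-load is at least $B\Lambda_l$.

**The weights:** We have shown that $B\Lambda_l\le\rho$. Hence $\Lambda_l\le\rho(1-f)$ for all $c,f$ allowed by (2). If $\tau\le\sigma\lambda_l$, then $f$ can tend to 1, contradicting $\Lambda_l>0$. So $\tau>\sigma\lambda_l$, and letting $f$ tend to $\sigma\lambda_l/\tau$ gives
$$\Lambda_l\le\rho\,(1-\sigma\lambda_l/\tau).\tag{3}$$
In particular $\tau>0$. Inequality (3) also holds when $\lambda_l=0$, because $\rho\ge1$.

Put $v_l=1-\Lambda_l/\rho$ and $q=1+\tau/(\sigma\rho)$. By (3), $\lambda_l\le\tau v_l/\sigma$, so
$$v_{l+1}=v_l+\lambda_l/\rho\le qv_l.$$
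It follows that $1=v_{k+1}\le q^k(1-1/\rho)$, that is, $1/\rho\le1-q^{-k}$. Since $T=\rho(1+\sigma(q-1))$, we obtain $1/T\le\varphi(\sigma,k)$, a contradiction. □

We now remove the dependence on the weights. Let $G_\lambda$ be the platform of Lemma 2. It has finitely many $k$-tuples of trees, so its best period with prescribed weights is a continuous function of those weights. This period therefore exceeds $T$ on a neighborhood of $\lambda$.

Finitely many such neighborhoods cover the simplex of weights. Attach the corresponding platforms to a new source by free edges. The resulting $\sigma$-platform has $T^*\le1$ and $T_k>T$. Perturbing the costs and letting $T$ tend to $1/\varphi(\sigma,k)$ proves that
$$R(\sigma,k)\le\varphi(\sigma,k).$$
This also completes the proof of Theorem 2.

### 5.3 Weighted Broadcast Trees

The next lemma replaces most of a family by $k$ trees. It keeps track of the remainder, which is needed in Section 6.

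**Lemma 3.** *On a $\sigma$-platform with positive costs, let $X$ be a family of weight $W>0$ whose in-loads are at most 1. Let $k\ge1$, $\tau>0$, and $0<\gamma\le\infty$, and define $q$ by*
$$\frac1{q-1}=\sigma\Big(\frac1\tau+\frac1\gamma\Big).$$
*There are a family $Y$ of $k$ trees and a family $X'$, with $|Y|=W(1-q^{-k})$ and $|X'|=Wq^{-k}$, such that no load of $X'$ exceeds the corresponding load of $X$, and for all ports*
$$\mathrm{out}_Y(j)+\mathrm{out}_{X'}(j)\le\mathrm{out}_X(j)+\tau,\tag{4}$$
$$\mathrm{in}_Y(j)+\mathrm{in}_{X'}(j)\le(1+\gamma)\,\mathrm{in}_X(j).\tag{5}$$
*For $\gamma=\infty$, condition (5) is void.*

**Proof.** Give a local tree $L$ the price
$$\pi(L)=\sum_{(P_i,P_j)\in L}c_{i,j}\Big(\frac1\tau+\frac1{\gamma\,\mathrm{in}_X(j)}\Big).$$
For each component $C\neq\{P_s\}$, lay out the local trees induced by $X$ on $(0,W]$, with lengths equal to their weights, in order of nonincreasing price. Let $L_C(u)$ be the local tree at position $u$. Then
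$$u\,\pi(L_C(u))\le\int_0^W\pi(L_C(t))\,dt=\sum_{P_j\in C}\Big(\frac{\mathrm{in}_X(j)}\tau+\frac1\gamma\Big)\le\frac1{q-1}.\tag{6}$$
For every $u$, the union of the $L_C(u)$ is a broadcast tree. Weighted by length, these trees have the same edge rates as $X$. Put $u_l=Wq^{l-k}$, and let $X'$ consist of the trees on $(0,u_0]$.

For $1\le l\le k$, put $\lambda_l=u_l-u_{l-1}=(q-1)u_{l-1}$. Form a group for each pair $(C,l)$, distributed as $L_C(u)$ for $u$ uniform in $(u_{l-1},u_l]$. The rows are the out-ports, with tolerance $\tau$, and, if $\gamma<\infty$, the in-ports, with tolerances $\gamma\,\mathrm{in}_X(j)$. The coefficient of an option $L$ at a port is $\lambda_l$ times the total cost of the edges of $L$ using that port.

The sum in (1) equals $\lambda_l\pi(L)$, which is at most 1 by (6). The initial value of a row is its load in $X$ minus its load in $X'$. Apply Lemma 1, and let tree $l$ of $Y$ be the union of the local trees chosen for index $l$, with weight $\lambda_l$. Inequalities (4) and (5) follow. □

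**End of the proof of Theorem 3.** Scale so that $T^*=1$, and apply Lemma 3 to an optimal unit family.

With $\gamma=\tau=2\sigma(q-1)$, all loads of $Y$ are at most $1+2\sigma(q-1)$. Optimizing over $q$ gives $R(\sigma,k)\ge\varphi(2\sigma,k)$.

For $k=1$, take $\gamma=\infty$ and $\tau=\sigma(q-1)$. In a single tree, the in-load of a node is at most the out-load of its parent. All loads are therefore at most $1+\sigma(q-1)$, and $R(\sigma,1)\ge\varphi(\sigma,1)$. The case $\sigma=1$ is Theorem 2. □

## 6 Asymptotically Optimal Numbers of Trees

### 6.1 Platforms of Arbitrary Size

The factor 2 in Theorem 3 comes from the in-ports. Near the optimal throughput, it can be removed by rounding twice.

**Theorem 4.** *As $\varepsilon\to0$, uniformly in $\sigma\ge1$,*
$$K(\sigma,\varepsilon)=(1+o(1))\,\frac\sigma\varepsilon\ln\frac1\varepsilon.$$

**Proof.** We prove the two inequalities separately.

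**Necessity:** If $R(\sigma,k)\ge1-\varepsilon$, then Theorem 3 gives a $q>1$ with
$$1-q^{-k}\ge(1-\varepsilon)(1+\sigma(q-1)).$$
Hence $q^k\ge1/\varepsilon$ and $\sigma(q-1)\le\varepsilon/(1-\varepsilon)$. As $\ln q\le q-1$, we get $k\ge(1-\varepsilon)(\sigma/\varepsilon)\ln(1/\varepsilon)$.

**Sufficiency:** For small $\varepsilon$, put $M=\sqrt{\ln(1/\varepsilon)}\ge2$ and $\tau=\varepsilon/(1+3/M)$. Scale so that $T^*=1$, and take an optimal unit family.

First apply Lemma 3 with both parameters equal to $\tau/M$, so that $q_1=1+\tau/(2\sigma M)$. Use
$$k_1=\lceil2\ln M/\ln q_1\rceil=O(\sigma M\ln M/\varepsilon)$$
trees. We obtain a family $Y_1$ and a remainder $X_1$ of weight $w\le M^{-2}$. Together they load each port by at most $1+\tau/M$, and $X_1$ alone has loads at most 1.

Next apply Lemma 3 to $X_1$, with parameters $\tau$ and $\gamma=M\tau$. Now $q_2=1+\tau/(\sigma(1+1/M))$. Use
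$$k_2=\lceil\ln(1/\tau)/\ln q_2\rceil=(1+o(1))(\sigma/\varepsilon)\ln(1/\varepsilon)$$
trees. We obtain a family $Y_2$ of weight at least $w(1-\tau)$.

Divide the weights of $Y_2$ by $1+M\tau$, and add the result to $Y_1$. By (5), the in-loads are at most $1+\tau/M$. By (4), the out-loads are at most $1+\tau/M+\tau$. The total weight is at least
$$1-w+w\,\frac{1-\tau}{1+M\tau}\ge1-w(M+1)\tau\ge1-2\tau/M.$$
The throughput is therefore at least $1-\tau-3\tau/M=1-\varepsilon$. Finally, $k_1=o(k_2)$ uniformly in $\sigma$. □

### 6.2 Platforms of Bounded Size

The platforms of Section 5.2 can be very large. If we give up the leading constant, small explicit platforms show the same behavior.

**Theorem 5.** *For $p\ge2$, $\sigma\ge1$, and $0<\varepsilon\le1/16$,*
$$K(p,\sigma,\varepsilon)=\Theta\Big(\min\Big\{p,\ \frac\sigma\varepsilon\ln\frac1\varepsilon\Big\}\Big),$$
*with absolute implied constants.*

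**Proof.** Taking $q=1+\varepsilon/(4\sigma)$ and $k=\lceil\ln(2/\varepsilon)/\ln q\rceil$ shows that $\varphi(2\sigma,k)\ge1-\varepsilon$. The upper bound thus follows from Theorem 3 and from Theorem 6 below. We turn to the lower bound.

**The platform:** Fix an integer $L\ge1$, and put $m=2^{L+1}$ and $\theta=1/(2m)$. For each $f\in\{2^{-1},\dots,2^{-L}\}$, build a block containing:

- a cluster of $\sigma$ nodes;
- $m\sigma$ senders, each with an edge of cost $1-\theta$ to a private leaf and one slow edge of cost $\sigma/(2f)$ into the cluster, so that each cluster node receives $m$ slow edges;
- a relay, with an edge of cost $1/2$ to a private leaf and one edge of cost $1/(2(1-f))$ into the cluster.

The source feeds all senders and relays through free edges. With $S=Lm\sigma$, there are $1+L(2m\sigma+\sigma+2)\le3S$ nodes.

Enter each cluster from its relay with probability $1-f$, and through each slow edge with probability $f/(m\sigma)$. Each slow edge is busy for time $\theta$, and each relay-to-cluster edge for time $1/2$. Hence $T^*\le1$.

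**Counting the trees:** Consider a unit family with weights $\lambda_1,\dots,\lambda_k$ and period at most $1+\theta$. In block $f$, a slow edge is busy for time at most $2\theta$. So every tree using it has weight at most $w_f=2f/(m\sigma)$.

Since $f\ge4\theta$, the relay-to-cluster edge has rate at most $(1-f)(1+2\theta)\le1-f/2$. The trees that avoid it must use a slow edge. Therefore
$$\sum_{l:\lambda_l\le w_f}\frac{\lambda_l}{w_f}\ge\frac{f/2}{w_f}=\frac{m\sigma}4.$$
Sum this over the $L$ blocks. The numbers $w_f$ form a geometric sequence of ratio 2, so each tree contributes at most 2 in total. Thus $k\ge S/8$.

**Choosing the parameters:** Put $L_0=\lfloor\log_2(1/\varepsilon)\rfloor-3\ge1$. For $L\le L_0$, we have $1/(1-\varepsilon)\le1+\theta$. So $T_k>T^*/(1-\varepsilon)$ whenever $k<S/8$.

Start with cluster size 1 and raise $L$ from 1 to $L_0$. Then raise the cluster size from 1 to $\sigma$. Along this sequence, $S$ starts at 4, grows by a factor of at most 4 at each step, and ends at $\Theta((\sigma/\varepsilon)\ln(1/\varepsilon))$. For $p\ge12$, the last platform with $3S\le p$ proves the bound. For $p<12$, the bound is trivial. □

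## 7 Reaching the Optimal Throughput

**Theorem 6.** *Every platform with $p\ge2$ nodes reaches its optimal throughput with at most $2p-3$ trees. For every $p\ge2$, some platform with $p$ nodes needs that many.*

**Proof.** Call a family *feasible* if all its loads are at most 1. Then $\mathrm{TP}$ is the largest weight of a feasible family, which is a linear program in the tree weights.

**Sufficiency:** At an optimal vertex of this program, the number of trees used equals the rank of the tight port constraints, restricted to those trees. The out-loads and the in-loads have the same sum, which is at most $p-1$. So at most $p-1$ ports of each kind are tight.

If exactly $p-1$ of each kind are tight, the remaining out-port has load 0, and none of the trees uses it. On these trees, the tight out-port rows then have the same sum as the tight in-port rows. In every case, the rank is at most $2p-3$.

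**The platform:** The case $p=2$ is trivial. Let $m=p-2\ge1$ and $\theta=1/(2m)$. The nodes are $P_s,a,b_1,\dots,b_m$. The *ordinary* edges are:

- $(P_s,a)$ and $(P_s,b_1)$, of cost 1;
- $(b_i,b_{i+1})$ for $i<m$, of cost $2(1-\theta)$;
- $(b_m,b_1)$, of cost 1, if $m\ge2$.

There are also $2m$ *slow* edges, $(a,b_i)$ and $(b_i,a)$ for $1\le i\le m$. They cost $M$, except for $(b_m,a)$, which costs $2M$. We let the integer $M$ tend to infinity with $p$ fixed.

Exactly one broadcast tree $A_0$ has no slow edge, and it uses both source edges. For each slow edge $e$, there is a tree $A_e$ that uses only one source edge and has $e$ as its only slow edge.

**A family with $2m+1$ trees:** Put $t_e^*=1/2$ for $e=(a,b_1)$, and $t_e^*=\theta$ for the other slow edges. Let
$$Z=\sum_{e\text{ slow}}Mt_e^*/c_e=\tfrac32(1-\theta).$$
Give $A_e$ the weight $(1-\theta/8)t_e^*/c_e$. These weights sum to $z_0=(1-\theta/8)Z/M$. Give $A_0$ the weight $(1-z_0)/2$.

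The source has load 1. As $M\to\infty$, the loads of the other ports tend to:

- $1/2+(1-\theta/8)/2$, at the in-ports of $a$ and $b_1$;
- $1-\theta+(1-\theta/8)\theta$, at the in-ports of $b_2,\dots,b_m$ and the out-ports of $b_1,\dots,b_{m-1}$;
- at most $1-\theta/8$, at the out-ports of $a$ and $b_m$.

All these limits are below 1. For large $M$, the family is feasible, and
$$\mathrm{TP}\ge\frac{1+z_0}2\ge\frac12+\frac{Z-\theta/4}{2M}.\tag{7}$$

**Families with at most $2m$ trees:** Suppose that such a family is feasible and has weight $W\ge1/2$. Let $z$ be the total weight of its trees other than $A_0$. Each of these uses a slow edge, and every slow edge uses a port of $a$, so $z\le2/M$. Thus $A_0$ has weight at least $1/2-2/M>0$. The source constraint gives $2(W-z)+z\le1$, or $W\le(1+z)/2$.

Let $t_e$ be the time spent on slow edge $e$. The load already placed by $A_0$ gives the following bounds, each up to an additive $O(1/M)$:
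$$t_{a,b_1}\le\tfrac12,\qquad t_{a,b_i}\le\theta\ \ (i>1),\qquad t_{b_i,a}\le\theta\ \ (i<m),\qquad\sum_{i\le m}t_{b_i,a}\le\tfrac12.\tag{8}$$

Charge each tree other than $A_0$ to one of its slow edges. There are at most $2m-1$ such trees, so some slow edge $e_0$ is never charged. Let $t'$ agree with $t$, except that $t'_{e_0}=0$. Then
$$Mz\le\sum_{e\text{ slow}}\frac{Mt'_e}{c_e}=\sum_{i\le m}t'_{a,b_i}+\frac12\sum_{i<m}t'_{b_i,a}+\frac12\sum_{i\le m}t'_{b_i,a}.$$
Substituting (8) bounds the right side by $Z+O(1/M)$. The zero at $e_0$ improves this bound by at least $\theta/2$:

- If $e_0$ leaves $a$, the bound on the first sum drops by at least $\theta$.
- If $e_0=(b_i,a)$ with $i<m$, the bound on the second sum drops by $\theta$.
- If $e_0=(b_m,a)$, the bound on the third sum drops from $1/2$ to $(m-1)\theta=1/2-\theta$.

Therefore
$$W\le\frac12+\frac{Z-\theta/2}{2M}+O(M^{-2}).$$
By (7), $W<\mathrm{TP}$ for large $M$. So the optimum needs $2m+1=2p-3$ trees. □

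## 8 Related Work

The model, the comparison of topologies, and the scheduling of weighted trees come from [1]. Beaumont, Marchal, and Robert [2] give heuristics for a single tree and compare them experimentally with the optimum. Beaumont et al. [9] compare acyclic and cyclic broadcasts in a different setting, the bounded multiport model. Lu et al. [10] design and simulate multi-tree broadcasts under one-port constraints.

For exact fractional packings under edge capacities, Gabow and Manu [11] need at most $|E|$ trees. Bounding the number of trees by the number of constraints is standard (see, for example, [12]), and gives $2p-1$ here. The main content of Theorem 6 is its matching platform.

Zhao and Krishnamurthy [13] bound the loss caused by using a fixed number of equally weighted trees under edge capacities. Their bound depends on the link bandwidths. Approximate Carathéodory theorems [14] also give small families, of size quadratic in $1/\varepsilon$ and dependent on the loads of individual trees. Our bounds do not depend on the costs.

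The closest work concerns unrelated machines. On a DAG, regard receivers as jobs and senders as machines. The throughput program then becomes the preemptive scheduling program of Lawler and Labetoulle [15], and a single tree becomes a nonpreemptive schedule. Filtering [4] followed by rounding [5] shows that forbidding preemption costs a factor of at most 4. Correa, Skutella, and Verschae [3] proved that 4 is tight, by an iterative construction. This is the case $\sigma=k=1$ of Theorem 3.

Section 4 uses their filtering idea on $k$ scales at once. Section 5.2 takes from [3] the idea of amplifying a forced load from level to level. It adds clusters, the recurrence on the $k$ weights, and the argument that defeats all weights together.

## 9 Conclusion

In the steady-state one-port model, the bound of $|V|^3+|E|$ trees in [1] can be lowered to $2|V|-3$ and no further. On $\sigma$-platforms, accepting a small loss $\varepsilon$ makes the number independent of the platform size, and its worst-case value is asymptotic to $(\sigma/\varepsilon)\ln(1/\varepsilon)$. On DAGs, the trade-off is exact for every number of trees.

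Two questions remain. When both $\sigma\ge2$ and $k\ge2$, we have not determined $R(\sigma,k)$ exactly, and we do not know whether it equals $\varphi(\sigma,k)$. Also, our examples use widely differing link costs, so a bound on the ratio between the slowest and fastest links may allow fewer trees.
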